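# Stabilization by Hamiltonian Minimization: Limits of Fixed Sampling and a Globally Convergent Warm-Up for Controllable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed continuous-time actor-critic (RCTAC) algorithm of Duan *et al.* seeks its first stabilizing policy by minimizing the mean squared Hamiltonian over an actor and a nonnegative critic. This paper asks when such a warm-up stabilizes.

We first sample states from a fixed density on a ball, bounded above and away from zero. Over all $C^1$ critics, a Lipschitz closed loop has zero infimal loss exactly when it preserves no probability measure on the ball with square-integrable density. Over squared bias-free ReLU critics, with positive definite quadratic cost, the closed loop $\dot x=Ax$ in $\mathbb R^n$ has positive infimal loss exactly when $\operatorname{tr}A<(n+4)\min\operatorname{Re}\lambda(A)$ or $A$ is similar to a skew-symmetric matrix. Every saddle therefore passes. Critics spanned by finitely many basis functions face a loss barrier on a weakly actuated linear plant.

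We then sample from the Gibbs distribution of the critic. For every controllable linear plant with positive definite quadratic cost, natural gradient flow on the variance of the Hamiltonian converges exponentially to a stabilizing policy and its value function. This holds from every linear policy and every positive definite quadratic critic.

## I. Introduction

Policy Iteration (PI) solves a Continuous Time (CT) optimal control problem through a sequence of Lyapunov equations [1], and it underlies much of Adaptive Dynamic Programming (ADP) [2]. Its first step needs a stabilizing policy, since otherwise there is no finite value function to evaluate. Policy gradient methods for the linear quadratic regulator have the same need [3].

Several remedies are known. Bian and Jiang replace PI by a value iteration based on the differential Riccati equation [4]. Perdomo *et al.* solve a sequence of discounted problems [5]. For a known linear plant, one can also solve a linear matrix inequality [6].

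The RCTAC algorithm of Duan *et al.* [7] takes a more direct route. Its warm-up phase treats the actor and a nonnegative critic as joint unknowns of the Lyapunov equation and descends on the mean square of the residual, which is the Hamiltonian. Any fixed positive sampling density is allowed. Such a warm-up depends on two properties:

- *P1: Soundness of the Loss.* A small loss should be evidence of stability. A pointwise Lyapunov inequality is such evidence, but training controls only an average.
- *P2: Reachability by Descent.* Descent should lead from the initial pair to a small loss. The analysis in [7] assumes that the optimizer finds a global minimum.

Earlier work addresses related questions. Residual minimization goes back to Baird [8], and Lee and Yang recently studied its geometry and stationary points in discounted Markov decision processes [9]. You *et al.* show that learning can select a destabilizing solution of the Bellman equation, and they exclude such solutions with a positive definite architecture [10]. Wang *et al.* show that an $L^2$ residual need not control the solution error for certain parabolic Hamilton-Jacobi-Bellman equations [11]. Liu *et al.* obtain stability estimates when the Lyapunov inequality fails on a small set, with a tolerance that depends on bounds for the Lyapunov function [12].

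We know of no earlier characterization of the policies whose warm-up loss can be made arbitrarily small. Nor do we know a global convergence proof for joint actor-critic descent on this residual. This paper makes three contributions.

1. For fixed sampling densities on a ball that are bounded above and away from zero, we determine which policies have zero infimal loss. Theorem 1 treats Lipschitz closed loops and all $C^1$ critics. Theorem 2 treats linear closed loops, quadratic costs and squared bias-free ReLU critics, which obey the architectural restrictions of [7]. P1 fails in both cases. Thus a sign constraint on the critic, which excludes the false exact solutions in [10], does not exclude false approximate ones.

2. For the same densities, we show that P2 can fail for every finite-dimensional linear class of $C^1$ critics. Theorem 3 gives a barrier of order at least $\beta^{-4}$ for linear actors on the plant $\dot x=x+\beta u$.

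3. For controllable linear plants with positive definite quadratic costs, quadratic critics and linear actors, we give a warm-up with both properties. Theorem 4 proves global exponential convergence of its gradient flow for every ratio of learning rates. It uses one loss and needs neither discounting nor an initial stabilizer.

**Organization:** Section II sets up the problem. Section III analyzes fixed sampling. Section IV describes the new warm-up and proves its convergence. Section V works out two examples, and Section VI concludes.

## II. Mathematical Preliminaries

### A. Hamiltonian and Warm-Up Loss

Consider $\dot x=f(x,u)$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $f(0,0)=0$. The running cost $l(x,u)$ is continuous and positive definite. A *policy* is a continuous map $\pi$ with $\pi(0)=0$. We write $f^\pi(x)=f(x,\pi(x))$ and $l^\pi(x)=l(x,\pi(x))$.

A *critic* is a locally Lipschitz function $V:\mathbb R^n\to[0,\infty)$ with $V(0)=0$. The Hamiltonian, defined almost everywhere, and the warm-up loss of [7] are

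$$
H=l^\pi+\nabla V\cdot f^\pi,\qquad L_c(V,\pi)=\mathbb E_{x\sim d_x}\big[H(x)^2\big]. \tag{1}
$$

Here $d_x$ is a probability distribution on a compact set $\Omega$.

**Definition 1.** (Accepted Policy). A class $\mathcal C$ of critics *accepts* $\pi$ if $\inf_{V\in\mathcal C}L_c(V,\pi)=0$. Otherwise it *rejects* $\pi$.

The tractable form of RCTAC leaves the warm-up when $\mathbb E[H]<\epsilon$. With a suitable critic, an accepted policy passes this test for every $\epsilon>0$.

### B. Linear Systems and Critic Classes

In the linear quadratic (LQ) setting,

$$
f=Ax+Bu,\qquad l=x^\top Qx+u^\top Ru,\qquad \pi(x)=Kx,
$$

with $Q,R\succ0$. We put $A_K=A+BK$ and $Q_K=Q+K^\top RK$. Matrix norms are spectral norms. A quadratic critic $V=x^\top Px$ has $H=x^\top Mx$, where

$$
M=A_K^\top P+PA_K+Q_K. \tag{2}
$$

If $P\succeq0$ and $\|M\|<\lambda_{\min}(Q)$, then $A_K^\top P+PA_K\prec0$. This forces $P\succ0$ and makes $A_K$ Hurwitz. Quadratic critics therefore have property P1.

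We also consider three richer classes.

- $\mathcal C_{\rm all}$ consists of all $C^1$ critics.
- $\mathcal C_{\rm hom}$ consists of all critics with $V(rx)=r^2V(x)$ for $r>0$.
- $\mathcal C_{\rm ReLU}$ consists of the squares of bias-free ReLU networks, of any width and depth.

The last class has zero biases, activations that vanish at zero and a nonnegative output activation, as prescribed in [7]. It is contained in $\mathcal C_{\rm hom}$.

## III. Warm-Up With a Fixed Distribution

The following assumption holds throughout this section.

**Assumption 1.** The set $\Omega$ is a closed ball centered at the origin. The density of $d_x$ lies between two positive constants on $\Omega$.

### A. Unrestricted Critics

The first result rests on the orthogonal decomposition used in von Neumann's mean ergodic theorem. The additional observation is that the constraints on the critic have no effect on the infimum.

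**Theorem 1.** *Let Assumption 1 hold and let $f^\pi$ be locally Lipschitz. Then $\mathcal C_{\rm all}$ rejects $\pi$ if and only if the closed loop has an invariant probability measure on $\Omega$ with a square-integrable density.*

*Proof.* We may cut off $f^\pi$ outside a neighborhood of $\Omega$, so that its flow $\phi_t$ is complete. Let $\mathcal R$ be the closure in $L^2(d_x)$ of the linear space
$$\{\nabla\psi\cdot f^\pi:\psi\in C_c^1(\mathbb R^n)\}.$$
It contains $\nabla V\cdot f^\pi$ for every $V\in\mathcal C_{\rm all}$.

Conversely, take $\psi\in C_c^1$. Choose a smooth $\chi\ge0$ that vanishes near the origin and equals one outside the unit ball. Then
$$V_\epsilon(x)=\big(\psi(x)+\|\psi\|_\infty\big)\chi(x/\epsilon)$$
belongs to $\mathcal C_{\rm all}$. Since $|f^\pi(x)|\le C|x|$, the functions $\nabla V_\epsilon\cdot f^\pi$ are uniformly bounded. They equal $\nabla\psi\cdot f^\pi$ for $|x|>\epsilon$, so they converge to it in $L^2(d_x)$. Hence

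$$
\inf_{V\in\mathcal C_{\rm all}}L_c(V,\pi)=\big\|\operatorname{proj}_{\mathcal R^\perp}l^\pi\big\|_{L^2(d_x)}^2. \tag{3}
$$

We claim that $\rho\in L^2(d_x)$ lies in $\mathcal R^\perp$ exactly when the signed measure $\rho\,d_x$ is invariant. If it is invariant, differentiating $\mathbb E[\rho\,(\psi\circ\phi_t)]$ at $t=0$ gives $\rho\in\mathcal R^\perp$. If $\rho\in\mathcal R^\perp$, mollification extends the orthogonality to compactly supported Lipschitz test functions. These include $\psi\circ\phi_t$, so

$$
\frac{d}{dt}\mathbb E[\rho\,(\psi\circ\phi_t)]=\mathbb E[\rho\,\nabla(\psi\circ\phi_t)\cdot f^\pi]=0.
$$

This proves the claim.

If (3) is positive, there is a nonzero $\rho\in\mathcal R^\perp$. The total variation $|\rho|\,d_x$ is also invariant, and normalizing it gives the required measure. Conversely, such a measure gives a nonzero $\rho\ge0$ in $\mathcal R^\perp$. Then $\mathbb E[\rho\,l^\pi]>0$, so (3) is positive. ∎

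**Remark 1.** By Poincaré recurrence, $\pi$ is accepted whenever almost every trajectory leaves $\Omega$ or approaches a fixed closed null set. That set may be the origin, a wrong equilibrium or a limit cycle. Requiring positive definite critics changes nothing, since one can add $\epsilon|x|^2$ to $V$.

### B. Bias-Free ReLU Critics

The preceding proof cuts a narrow well around the origin. A homogeneous critic cannot do this, so one might expect $\mathcal C_{\rm ReLU}$ to restore P1. To decide this we need two lemmas.

Let $\mathbb S$ be the unit sphere with its surface measure. Let $\mathcal C^\infty_{\rm hom}$ consist of the members of $\mathcal C_{\rm hom}$ that are smooth away from the origin.

**Lemma 1.** *Let $G$ be positively homogeneous of degree $-n$ and integrable on $\mathbb S$. For every invertible matrix $T$,*

$$
\int_{\mathbb S}G(Tx)=|\det T|^{-1}\int_{\mathbb S}G(x).
$$

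*Proof.* The diffeomorphism $x\mapsto Tx/|Tx|$ of $\mathbb S$ has Jacobian $|\det T|\,|Tx|^{-n}$. ∎

**Lemma 2.** *Every policy accepted by $\mathcal C^\infty_{\rm hom}$ is accepted by $\mathcal C_{\rm ReLU}$.*

*Proof.* Let $V\in\mathcal C^\infty_{\rm hom}$ and put $N=(V+\epsilon|x|^2)^{1/2}$. Take shape-regular triangulations of the boundary of $[-1,1]^n$ with mesh tending to zero. Interpolate $N$ linearly on each simplex and extend homogeneously with degree one.

The interpolants $N_j$ and their tangential gradients converge uniformly on the faces. Euler's identity gives convergence of the radial derivatives. Hence $L_c(N_j^2,\pi)\to L_c(V+\epsilon|x|^2,\pi)$.

A continuous piecewise linear function on $\mathbb R^n$ is a maximum of minima of its pieces [13]. The pieces of $N_j$ have no constant terms, and maxima and minima can be computed by bias-free ReLU layers. Thus $N_j^2\in\mathcal C_{\rm ReLU}$. Now let $\epsilon\to0$. ∎

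**Theorem 2.** *Let Assumption 1 hold in the LQ setting, and let $\lambda$ be the smallest real part of an eigenvalue of $A_K$. Each of $\mathcal C_{\rm ReLU}$ and $\mathcal C_{\rm hom}$ rejects $K$ if and only if*

$$
\operatorname{tr}A_K<(n+4)\lambda \tag{4}
$$

*or $A_K$ is similar to a skew-symmetric matrix.*

*Proof.* In this proof we write $A$ for $A_K$, $l$ for $l^\pi$ and $\tau$ for $\operatorname{tr}A$. Note that $\tau\ge n\lambda$. Since $H$ is homogeneous of degree two, $L_c$ is comparable to $\|H\|_{L^2(\mathbb S)}^2$. Define

$$
w_t(x)=e^{t\tau}|e^{-tA}x|^{n+4},\qquad t\ge0.
$$

For $V\in\mathcal C_{\rm hom}$, and for $\rho\in L^2(\mathbb S)$ extended homogeneously with degree $-n-2$, Lemma 1 gives

$$
\int_{\mathbb S}\rho(x)V(e^{tA}x)=e^{-t\tau}\int_{\mathbb S}\rho(e^{-tA}x)V(x). \tag{5}
$$

*Rejection under (4).* In this case $\lambda>0$, so backward trajectories tend to the origin. Let $V\in\mathcal C_{\rm hom}$. For almost every $x\in\mathbb S$, integration along the backward trajectory gives

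$$
\int_0^\infty H(e^{-tA}x)\,dt=V(x)+\int_0^\infty l(e^{-tA}x)\,dt.
$$

Lemma 1, applied to $H(x)^2|x|^{-n-4}$, gives
$$\int_{\mathbb S}\frac{H(e^{-tA}x)^2}{w_t(x)}=\|H\|_{L^2(\mathbb S)}^2.$$
Using $V\ge0$ and the Cauchy-Schwarz inequality on $\mathbb S$, we obtain

$$
\int_0^\infty\!\!\int_{\mathbb S}l(e^{-tA}x)\,dt
\le\|H\|_{L^2(\mathbb S)}\int_0^\infty\Big(\int_{\mathbb S}w_t\Big)^{1/2}dt. \tag{6}
$$

Under (4), $w_t$ decays exponentially, uniformly on $\mathbb S$. So (6) bounds the loss away from zero.

*Rejection in the skew-symmetric case.* Choose $X\succ0$ with $A^\top X+XA=0$, and put $\rho=(x^\top Xx)^{-(n+2)/2}$. Since $\tau=0$, the quantity (5) is constant in $t$. Differentiating at zero gives $\int_{\mathbb S}\rho H=\int_{\mathbb S}\rho\,l>0$ for every $V\in\mathcal C_{\rm hom}$. The loss is again bounded away from zero.

*Acceptance in all other cases.* By Lemma 2, it suffices to treat $\mathcal C^\infty_{\rm hom}$. Suppose that this class rejects $K$. Then $-l$ lies outside the $L^2(\mathbb S)$ closure of the convex cone $\{\nabla V\cdot Ax:V\in\mathcal C^\infty_{\rm hom}\}$. Separation gives $\rho\in L^2(\mathbb S)$ with

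$$
\int_{\mathbb S}\rho\,l>0,\qquad
\int_{\mathbb S}\rho\,\nabla V\cdot Ax\ge0\quad\text{for all }V\in\mathcal C^\infty_{\rm hom}.
$$

In particular, $E^+=\{x\in\mathbb S:\rho(x)>0\}$ has positive measure.

The class is invariant under $V\mapsto V\circ e^{tA}$. Hence the left side of (5) has a nonnegative derivative at every $t$. Since $V|_{\mathbb S}$ is an arbitrary nonnegative smooth function, for each $t\ge0$ we get

$$
\rho(e^{-tA}x)\ge e^{t\tau}\rho(x)\quad\text{for almost every }x.
$$

For measurable $E\subset E^+$, let $E_t$ be the radial projection of $e^{-tA}E$ onto $\mathbb S$. Apply Lemma 1 to $\rho(x)^2|x|^{n+4}$, restricted to the cone over $E_t$. This yields

$$
\int_{E_t}\rho^2=e^{-t\tau}\int_E\rho(e^{-tA}x)^2|e^{-tA}x|^{n+4}\ge\int_E\rho^2w_t. \tag{7}
$$

The left side is at most $\|\rho\|^2_{L^2(\mathbb S)}$.

Choose a unit complex left eigenvector $v$ of $A$ whose eigenvalue has real part $\lambda$. Then $|e^{-tA}x|\ge e^{-\lambda t}|v^*x|$, and $v^*x\ne0$ almost everywhere. Since (4) fails, and since $\tau=(n+4)\lambda$ implies $\lambda\ge0$, there are three cases.

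1. *$\tau>(n+4)\lambda$.* Then $w_t\to\infty$ almost everywhere. Fatou's lemma contradicts (7) with $E=E^+$.

2. *$\tau=\lambda=0$.* All eigenvalues are imaginary. As $A$ is not similar to a skew-symmetric matrix, it has a nontrivial Jordan block. Thus $|e^{-tA}x|\to\infty$ outside a proper subspace, and the same contradiction follows.

3. *$\tau=(n+4)\lambda>0$.* Choose $\eta>0$ such that $E=E^+\cap\{|v^*x|\ge\eta\}$ has positive measure. On $E$ we have $w_t\ge\eta^{n+4}$, so the right side of (7) is bounded away from zero. However,
$$
|E_t|=e^{-t\tau}\int_E|e^{-tA}x|^{-n}\le|\mathbb S|\,\eta^{-n}e^{-4\lambda t}\to0.
$$
Since $\rho^2$ is integrable, the left side of (7) tends to zero, a contradiction. ∎

**Remark 2.** Condition (4) requires every mode to be unstable, at comparable rates. A closed loop with even one stable mode is accepted. The separating function $\rho$ is a density in the spirit of Rantzer's dual Lyapunov theorem [14], but for the time-reversed flow. This is why the criterion involves backward trajectories.

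### C. Loss Barriers

Restricting the critic can restore P1, as the quadratic class shows. The next result shows that it does not secure P2.

**Theorem 3.** *Let Assumption 1 hold. Let $\mathcal C$ be a class of critics contained either in a finite-dimensional space of $C^1$ functions or in $\mathcal C_{\rm hom}$. Consider $\dot x=x+\beta u$ with $m=n$, $Q=R=I$ and linear policies. There are $\delta\in(0,1)$ and $c>0$, independent of $\beta>0$, such that*

$$
L_c(V,K)\ge c\beta^{-4}\quad\text{whenever }V\in\mathcal C,\ \|K\|=\delta/\beta. \tag{8}
$$

*Consequently, given an initial pair $(V_0,K_0)$, for all sufficiently small $\beta$ no path in this class with continuous $K$ and nonincreasing $L_c$ reaches a stabilizing gain.*

*Proof.* We first find $\delta\in(0,1)$ and $c_1>0$ such that

$$
\|x^\top Sx+\nabla V\cdot Ax\|_{L^2(d_x)}\ge c_1\|S\| \tag{9}
$$

for all $V\in\mathcal C$, $S\succeq0$ and $\|A-I\|\le\delta$.

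In the finite-dimensional case, restrict the space to $\Omega$. Consider the compact set of pairs $(S,V)$, with $V$ in this space, such that
$$S\succeq0,\qquad V\ge0,\qquad V(0)=0,\qquad \|S\|+\|V\|_{C^1(\Omega)}=1.$$
If the left side of (9) vanished on this set at $A=I$, integration along rays would give $V=-x^\top Sx/2$. This forces $S=0$ and $V=0$, which is excluded. Continuity, compactness and scaling now give (9).

In the homogeneous case, take $\delta=1/(n+2)$. The singular values of $e^{-tA}$ lie between $e^{-(1+\delta)t}$ and $e^{-(1-\delta)t}$, and $\operatorname{tr}A\le n(1+\delta)$. Hence $w_t\le e^{-2t}$. The derivation of (6) applies with $l=x^\top Sx$, and its left side is at least a fixed positive multiple of $\operatorname{tr}S$. This gives (9).

Setting $A=I+\beta K$ and $S=I+K^\top K$ in (9) proves (8). A stabilizing gain has $\|K\|>1/\beta$. For small $\beta$, a continuous path from $K_0$ to such a gain must therefore cross $\|K\|=\delta/\beta$. The initial loss stays bounded as $\beta\to0$, while the bound in (8) diverges. ∎

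**Remark 3.** Only (9) was used to obtain the barrier. An arbitrary class of critics thus faces an alternative. Either it has this barrier, or its residual can be arbitrarily small relative to the running cost on closed loops arbitrarily close to $\dot x=x$.

## IV. Gibbs Warm-Up

### A. Description of the Algorithm

We now take the LQ setting with $V=x^\top Px$ and $P\succ0$. Write $Y=P^{-1}$. States are drawn from the density proportional to $e^{-V/2}$, that is, from $\mathcal N(0,Y)$. With $M$ as in (2), the loss is

$$
L_g(P,K)=\tfrac14\operatorname{Var}[H]=\tfrac12\operatorname{tr}(YMYM). \tag{10}
$$

It is comparable to the mean squared Hamiltonian under this distribution, because
$$4L_g\le\mathbb E[H^2]=4L_g+(\operatorname{tr}YM)^2\le(2n+4)L_g.$$
Minimizing the variance of a residual under the trial function's own distribution is a standard idea in variational Monte Carlo [15].

We use a natural gradient [16], which measures a parameter change by its effect on the two functions. For a learning-rate ratio $\gamma>0$, the squared length of $(\Delta P,\Delta K)$ is

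$$
\begin{aligned}
&\tfrac12\operatorname{Var}[\Delta V]+\tfrac2\gamma\,\mathbb E[\Delta\pi^\top R\,\Delta\pi]\\
&\qquad=\operatorname{tr}(Y\Delta P\,Y\Delta P)+\tfrac2\gamma\operatorname{tr}(R\,\Delta K\,Y\Delta K^\top).
\end{aligned} \tag{11}
$$

To compute the gradient, put $G=YMY$. The Euclidean gradients of (10) with respect to $P$ and $K$ are
$$A_KG+GA_K^\top-YMYMY\qquad\text{and}\qquad2(RK+B^\top P)G.$$
For the metric (11), the first is multiplied by $P$ on both sides. The second is multiplied by $\gamma R^{-1}/2$ on the left and by $P$ on the right. After substituting $PA_K=M-A_K^\top P-Q_K$, the descent flow becomes

$$
\begin{aligned}
\dot P&=A_K^\top M+MA_K+Q_KYM+MYQ_K-MYM,\\
\dot K&=-\gamma\,(R^{-1}B^\top+KY)M.
\end{aligned} \tag{12}
$$

Algorithm 1 is its Euler discretization. The returned pair has Hamiltonian $x^\top(2M-Q_K)x\le0$, which is the inequality needed to start the second phase of RCTAC.

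> **Algorithm 1: Gibbs warm-up**
>
> 1. Take any $P\succ0$ and any $K$. Choose $\gamma>0$ and a stepsize $\alpha>0$.
> 2. While $2M-Q_K$ is not negative definite, replace $(P,K)$ by $(P,K)+\alpha(\dot P,\dot K)$, using (12).
> 3. Return the policy $Kx$ and the critic $2x^\top Px$.

### B. Convergence Analysis

**Assumption 2.** The pair $(A,B)$ is controllable and $Q,R\succ0$.

The main difficulty is that the sublevel sets of $L_g$ are unbounded. Descent alone does not prevent $P$ from diverging while the policy stays unstable. Our main tool is the following identity, which replaces the current closed loop by any reference closed loop. It was suggested by the change of variables $(P^{-1},KP^{-1})$ used in convex state-feedback design [6].

**Lemma 3.** *For a constant gain $F$, define*
$$\Pi_F=P+\gamma^{-1}(K-F)^\top R(K-F),\qquad D_F=(Q+F^\top RK)YM.$$
*Along (12),*

$$
\dot\Pi_F=A_F^\top M+MA_F+D_F+D_F^\top-MYM. \tag{13}
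$$

*Proof.* The derivative of the second term of $\Pi_F$ is $-(K-F)^\top(B^\top+RKY)M$ plus its transpose. Add this to $\dot P$ and use
$$A_K^\top-(K-F)^\top B^\top=A_F^\top,\qquad Q_K-(K-F)^\top RK=Q+F^\top RK.\quad∎$$

Let $g$ be the length of $(\dot P,\dot K)$ in the metric (11), so that $\dot L_g=-g^2$. Put $q=\lambda_{\min}(Q)$. At a given time, choose generalized eigenvectors satisfying

$$
Mv_i=h_iPv_i,\qquad v_i^\top Pv_j=\delta_{ij}.
$$

Then $Y=\sum_iv_iv_i^\top$ and $2L_g=\sum_ih_i^2$. Define

$$
s_i=v_i^\top Q_Kv_i,\qquad p_i=|Pv_i|^2,
$$
$$
a=\operatorname{tr}(MYM)=\sum_ih_i^2p_i,\qquad b=\sum_i|h_i|\sqrt{s_ip_i}.
$$

These quantities are used only pointwise in time. Below, $c$ and $C$ denote positive constants that depend only on $A,B,Q,R,\gamma$ and the chosen reference gains.

**Lemma 4.** *At every $(P,K)$ with $P\succ0$,*

$$
g^2\ge\frac{2q^2}{\|P\|^2}L_g,\qquad L_g\le C\|M\|g, \tag{14}
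$$

$$
b\le C\|P\|g,\qquad b^4\le Ca\|P\|g^2,\qquad\|D_F\|\le Cb. \tag{15}
$$

*Proof.* Equation (2) gives $2v_i^\top A_K^\top Pv_i=h_i-s_i$. Substituting in (12), we find

$$
v_i^\top\dot Pv_i=h_i(h_i-s_i)+2h_is_i-h_i^2=h_is_i.
$$

It follows that

$$
g^2\ge\sum_{i,j}(v_i^\top\dot Pv_j)^2\ge\sum_ih_i^2s_i^2. \tag{16}
$$

The normalization $v_i^\top Pv_i=1$ gives $p_i\le\|P\|$ and $|v_i|^2p_i\ge1$. Hence

$$
s_i\ge q|v_i|^2\ge q/p_i\ge q/\|P\|. \tag{17}
$$

Together, (16) and (17) prove the first part of (14). Next,
$$|h_i|=|v_i^\top Mv_i|\le\|M\|s_i/q.$$
Multiplying by $|h_i|$ and using (16) gives $h_i^2\le\|M\|g/q$, which proves the second part.

The $i$th term $b_i$ of $b$ satisfies

$$
b_i=|h_i|s_i\sqrt{p_i/s_i}\le gp_i/\sqrt q,\qquad
b_i^4=(h_i^2p_i)\,p_i\,(h_i^2s_i^2)\le a\|P\|g^2.
$$

These give the first two parts of (15). Finally,
$$D_F=\sum_ih_i\big[(Q+F^\top RK)v_i\big](Pv_i)^\top.$$
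Since $s_i=|Q^{1/2}v_i|^2+|R^{1/2}Kv_i|^2$, the vector in brackets has length at most $C\sqrt{s_i}$. This proves the last part. ∎

We can now prove the convergence theorem. The proof applies Lemma 3 twice, with one lossless and one stable reference closed loop.

**Theorem 4.** *Let Assumption 2 hold and let $\gamma>0$. For every $P(0)\succ0$ and every $K(0)$, the solution of (12) exists for all $t\ge0$ and converges exponentially to a pair $(P_\infty,K_\infty)$. The gain $K_\infty$ is stabilizing, and $x^\top P_\infty x$ is its value function.*

*For each initial pair, Algorithm 1 terminates with a stabilizing policy whenever $\alpha$ is sufficiently small.*

*Proof.* Pairs with $M=0$ are equilibria and already have the stated properties. By uniqueness of solutions, we may assume that $L_g>0$ on the maximal interval of existence in $\{P\succ0\}$.

For a controllable pair, state feedback can assign any spectrum that is closed under conjugation [17]. Choose $F_1$ such that $A_{F_1}$ is Hurwitz. Choose $F_0$ such that $A_{F_0}$ has $n$ distinct eigenvalues on the imaginary axis. There is then a matrix $X\succ0$ with $A_{F_0}X+XA_{F_0}^\top=0$. Define

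$$
\Phi=1+\operatorname{tr}(X\Pi_{F_0}),
$$

so that $1+\|P\|+\|K\|^2\le C\Phi$.

*The lossless reference.* Multiply (13) for $F_0$ by $X$ and take the trace. The terms containing $A_{F_0}$ cancel. By (15),

$$
\dot\Phi\le-ca+Cb. \tag{18}
$$

*The stable reference.* The definition of $g$ gives $\|\dot P\|\le\|P\|g$ and $\|\dot K\|\le C\|P\|^{1/2}g$. Hence $\|\dot\Pi_{F_1}\|\le C\Phi g$. The map $M\mapsto A_{F_1}^\top M+MA_{F_1}$ is invertible, and $\|MYM\|\le a$. So (13) for $F_1$ gives

$$
\|M\|\le C(\Phi g+a+b). \tag{19}
$$

*A bound on $\Phi$.* Consider a time at which $\dot\Phi>0$. By (18), $a\le Cb$. This has two consequences.

First, the second part of (15) gives $b^3\le C\Phi g^2$. By (18),

$$
\dot\Phi\le C(\Phi g^2)^{1/3}. \tag{20}
$$

Second, (19) and the first part of (15) give $\|M\|\le C\Phi g$. The second part of (14) then yields

$$
L_g\le C\Phi g^2. \tag{21}
$$

Combining (20) and (21), we obtain

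$$
\frac{\dot\Phi}{\Phi}\le\frac{Cg^2}{(\Phi g^2)^{2/3}}\le Cg^2L_g^{-2/3}.
$$

The inequality between the outer terms is trivial when $\dot\Phi\le0$, so it holds at all times. Since $g^2=-\dot L_g$, there is a constant $C_0$ for which $\log\Phi+C_0L_g^{1/3}$ is nonincreasing. Therefore

$$
\Phi(t)\le\Phi(0)\exp\big(C_0L_g(0)^{1/3}\big). \tag{22}
$$

*Convergence.* By (22), $P$ and $K$ are bounded. The matrix $Y$ is bounded as well, because (2) gives

$$
q\operatorname{tr}Y\le\operatorname{tr}(YQ_K)=\operatorname{tr}(YM)-2\operatorname{tr}A_K
\le\sqrt{2nL_g(0)}+2|\operatorname{tr}A_K|.
$$

The solution thus stays in a compact subset of $\{P\succ0\}\times\mathbb R^{m\times n}$ and exists for all $t\ge0$.

Put $\bar p=\sup_t\|P(t)\|$. The first part of (14) gives

$$
L_g(t)\le L_g(0)\,e^{-2q^2t/\bar p^2}.
$$

Hence $\|M\|\le\bar p\sqrt{2L_g}$ decays exponentially. On the compact set just found, the right sides of (12) are bounded by a multiple of $\|M\|$. So $(P,K)$ converges exponentially.

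The limit has $P_\infty\succ0$ and $M=0$. By Lyapunov's theorem, $A_{K_\infty}$ is Hurwitz and $P_\infty$ is its cost matrix.

*Termination.* At some finite time $T$, the flow satisfies $2M-Q_K\prec0$. As $\alpha\to0$, the Euler iterates converge to the flow uniformly on $[0,T+1]$. For small $\alpha$, they therefore keep $P\succ0$ and meet the stopping test within $\lceil T/\alpha\rceil$ steps. That test implies $A_K^\top P+PA_K\prec0$, so the returned policy is stabilizing. ∎

**Remark 4.** The gains $F_0$ and $F_1$ appear only in the proof. The algorithm does not compute them.

**Remark 5.** Algorithm 1 differs from the warm-up of [7] in its distribution, its use of the variance and its metric. The last two changes alone would not suffice. Under a fixed distribution satisfying Assumption 1, the variance and the mean square are comparable on quadratic forms. The barrier of Theorem 3 therefore applies to both losses, in every metric.

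## V. Results

Two examples that can be computed by hand illustrate the theorems.

### A. Example I: Accepted Unstable Policies

*1) Description:* Consider $\dot x=x+u$ in the plane, with $Q=R=I$ and uniform sampling on the unit disc. Take $K=\operatorname{diag}(0,k)$, so that $A_K=\operatorname{diag}(1,1+k)$. None of these gains is stabilizing.

*2) Result:* By Theorem 2, squared bias-free ReLU critics reject exactly the gains with $-4/5<k<4$. The infimal loss is positive at $k=0$ and zero at $k=4$. Making one mode five times more unstable thus removes the loss.

For the saddle $k=-2$, an explicit family of homogeneous critics is

$$
V_N(x)=\tfrac12\max\{0,\;5x_2^2-x_1^2+N|x_1x_2|\},\qquad N>0.
$$

The product $x_1x_2$ is conserved and $l^\pi=x_1^2+5x_2^2$, so $H=0$ almost everywhere on $\{V_N>0\}$. The remaining states lie in the wedge $N|x_2|\le|x_1|$, and there $0\le H\le5|x|^2$. Integration gives $L_c<6/N$, although almost every trajectory diverges.

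### B. Example II: Crossing a Barrier

*1) Description:* Consider the scalar plant $\dot x=x+u$, with $l=x^2+u^2$, $V=px^2$ and $u=kx$. Then $M=1+k^2+2p(1+k)$. A gain is stabilizing exactly when $k<-1$.

*2) Result:* Under fixed sampling, the loss is a multiple of $M^2$. On the line $k=-1$ we have $M=2$ for every $p$. No continuous descent path that starts with $k>-1$ and $M<2$ can therefore stabilize the plant. This includes all initial pairs near $(p,k)=(0,0)$.

The Gibbs flow (12) is

$$
\dot p=(1+k^2)\frac Mp,\qquad\dot k=-\gamma(p+k)\frac Mp.
$$

While $k>-1$, gradient descent under fixed sampling lowers the critic, whereas this flow raises it. On the line $k=-1$, the loss is now $L_g=2/p^2$. Raising the critic lowers the barrier, and by Theorem 4 every trajectory that starts with $k>-1$ crosses it.

## VI. Conclusion

This paper examined when minimizing the Hamiltonian residual yields a stabilizing policy. For fixed sampling densities on a ball, bounded above and away from zero, we characterized the Lipschitz closed loops accepted by unrestricted critics. In the LQ setting, we also characterized the gains accepted by squared bias-free ReLU critics. Both sets contain many unstable policies, while finite-dimensional linear critic classes can face loss barriers. For controllable LQ problems, natural gradient flow on the variance of the Hamiltonian under the critic's Gibbs distribution converges globally to a stabilizing policy.

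Theorems 1 and 2 concern the infimum of the loss and do not predict which critic a particular optimizer will find. Theorem 4 uses exact gradients, quadratic critics and a linear plant. Its extension to sampled gradients and to nonlinear plants remains open.
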